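# Streaming Algorithms for $p$-Systems when Only the Optimal Solution Arrives in Random Order

Claude

*Autonomous unpublished manuscript*

## Abstract

For a linear objective and a $p$-system constraint, the best approximation ratio of a single-pass semi-streaming algorithm is about $p$ under random arrival order and $\Omega(p^2)$ under adversarial order. We ask which elements are responsible for this gap, and show that they are the elements of the optimal solution. If these elements are randomly ordered and an adversary places all the others, then a polynomial time semi-streaming algorithm achieves a ratio of $p+O(1)$. This is optimal up to the additive constant, and the best previous ratio in this model was $O(p^2\log p)$. For monotone and non-monotone submodular objectives we get a ratio of $(1+o(1))p$ while storing $r^{1+o(1)}$ elements, where $r$ is the rank. Conversely, if the adversary places only the optimal elements and all the others are randomly ordered, then the $\Omega(p^2)$ hardness persists. Our main tool is a version of threshold greedy whose partial solutions need not extend one another, which lets us bound its memory under every arrival order.

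## 1 Introduction

Many problems in combinatorial optimization ask to maximize a linear or submodular function $f\colon 2^{\mathcal N}\to\mathbb R_{\ge0}$ over a down-closed family $\mathcal I\subseteq 2^{\mathcal N}$ of independent sets. The pair $(\mathcal N,\mathcal I)$ is a *$p$-system* if, inside every subset of $\mathcal N$, the sizes of any two maximal independent sets differ by a factor of at most $p$. Intersections of $p$ matroids and matchings in $p$-uniform hypergraphs are examples. Offline, the greedy algorithm has ratio $p$ for linear objectives [Jen76] and $p+1$ for monotone submodular ones [FNW78]. A ratio of $p+O(\sqrt p)$ is possible without monotonicity [FHK23].

In the data stream model, the $n$ elements of $\mathcal N$ arrive one by one. A *semi-streaming* algorithm stores only $r\cdot\mathrm{polylog}(n)$ of them for fixed $p$, where the rank $r$ is the largest size of an independent set. Here the arrival order has a large effect. Under adversarial order, Haba et al. [HKFK20] obtained a ratio of $O(p^2\log p)$, and Buchbinder, Feldman, Liu and Sarkar [BFLS26] gave a lower bound of $\Omega(p^2)$. Under uniformly random order, [BFLS26] obtained ratios of about $2p$ in polynomial time. Aggarwal [Agg26] improved these to $(1+o(1))p$. He also showed that for linear objectives and $p\ge3$, the optimal polynomial time ratio lies between $p+1-\frac1{p+1}$ and $p+1-\frac1{p+2}$.

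These random order algorithms use the randomness twice. The order of the at most $r$ optimal elements is used to prove the approximation ratio. The order of all the other elements is used to bound the memory, since a filter built from a representative sample lets few later elements through. It is therefore natural to ask:

> *Whose arrival order separates $p$ from $p^2$: that of the few optimal elements, or that of all the others?*

One half of this question belongs to the *adversarial injections* model of Garg, Kale, Rohwedder and Svensson [GKRS20] (see [BGSZ20] for a related secretary model). An adversary splits $\mathcal N$ into good elements and noise, and fixes the stream positions of the noise. The good elements then fill the remaining positions in uniformly random order. The algorithm is not told which elements are good and may output noise. It is compared with the best independent set of good elements. In the hardest case, the good elements are just one optimal solution.

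This model has been studied for matchings and cardinality constraints [GKRS20, W+26]. For $p$-systems, we are not aware of any guarantee beyond the one for adversarial order.

### 1.1 Our Results

Our first result shows that, for linear objectives, it is enough that the optimal elements are randomly ordered.

**Theorem 1.1 (Linear objectives).** *Under adversarial injections, there is a single-pass polynomial time algorithm for maximizing a non-negative linear function over a $p$-system of rank $r$ that stores $O(p^3r\log^3(2pr))$ elements and has approximation ratio at most $p+11$. For every constant $\varepsilon>0$, there is also a deterministic semi-streaming algorithm with ratio $2p+\varepsilon$.*

Uniformly random order is the special case without noise. Hence, by the lower bound of [Agg26], the optimal polynomial time ratio under injections is $p+\Theta(1)$. When the optimal solution has many more than $p$ elements, our ratio improves to $p+2+o(1)$ (see Section 5.1). Table 1 summarizes the situation.

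| Optimal elements | Other elements | Algorithm | Hardness |
|---|---|---|---|
| random | random | $p+1-\frac1{p+2}+\varepsilon$ [Agg26] | $p+1-\frac1{p+1}$ [Agg26] |
| random | adversarial | $\boldsymbol{p+11}$ (was $O(p^2\log p)$) | $p+1-\frac1{p+1}$ [Agg26] |
| adversarial | random | $O(p^2\log p)$ [HKFK20] | $\boldsymbol{(p-1)^2}$ |
| adversarial | adversarial | $O(p^2\log p)$ [HKFK20] | $\Omega(p^2)$ [BFLS26] |

*Table 1: Single-pass polynomial time semi-streaming algorithms for linear objectives and $p\ge3$. In the first row the entire stream is uniformly random. New results are in bold.*

Submodular objectives admit the same leading term with slightly more memory.

**Theorem 1.2 (Submodular objectives).** *Under adversarial injections, there are single-pass polynomial time algorithms for maximizing a non-negative submodular function $f$ over a $p$-system of rank $r$ with approximation ratio $p+O(\sqrt p)$ when $f$ is monotone, and $p+O(p^{2/3})$ in general. For fixed $p$, they store $r\cdot 2^{O(\sqrt{\log r}\,\log\log r)}=r^{1+o(1)}$ elements.*

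This memory bound is independent of $n$, but it exceeds the semi-streaming bound. Within semi-streaming space we get a ratio of $O(p+\log r)$ for submodular objectives, and we do not know whether $O(p)$ is possible. All our memory bounds hold for every arrival order, and the algorithms do not need to know $n$.

### Techniques

Threshold greedy [BV14] goes over decreasing thresholds $\lambda_j$. For each one, it extends the previous solution $Q_{j-1}$ to a solution $Q_j$ using elements of marginal value at least $\lambda_j$. One can try to maintain this chain in a stream by storing every element that would change it. However, one new valuable element may invalidate all the later sets. Noise can then drive the chain through its states like a counter and exhaust the memory.

Our first idea is to give up the chain. The analysis of greedy does not need $Q_j$ to contain $Q_{j-1}$. It only needs $Q_j$ to be grown from a set whose *profit* $f(S)-f(\varnothing)-\lambda_j|S|$ is almost as large as that of $Q_{j-1}$. We therefore replace the starting set of a threshold only when this noticeably increases its profit. That happens polylogarithmically many times, regardless of the order.

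At every moment, either we hold a good solution, or many optimal elements would be accepted if they arrived now. This already yields a ratio of $2p$. To reach $p+O(1)$, we offer each element to a random threshold below its value. An optimal element that has been acceptable for a while has some chance of having been stored. In that case its value exceeds its threshold, and in expectation this surplus pays for the outcomes in which we missed it.

Several ingredients come from earlier work. Storing the elements that would have changed a greedy solution is the filter of [BFLS26]. Aggarwal [Agg26] lets stored elements compete again with discounted scores, and uses the fact that a low score can affect only other low scores. His discounts for linear objectives depend on elapsed time. Ours cannot, because the algorithm does not know how many optimal elements have gone by. Partial solutions that are not nested were used for cardinality constraints in [LRVZ21]. The moving range of thresholds is from [BMKK14], comparing runs with and without one optimal element appears in [BENW16], and sampling to handle non-monotonicity appears in [FHK17].

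**Additional result.** The other half of our question has the opposite answer. The following theorem applies to the *non-encoding* algorithms considered in [BFLS26], whose definition we recall in Section 6.

**Theorem 1.3.** *Suppose that an adversary fixes the positions of the elements of an optimal solution, and all other elements fill the remaining positions in uniformly random order. For every $p\ge3$ and $1\le\alpha<(p-1)^2$, every single-pass non-encoding $\alpha$-approximation algorithm for linear objectives over $p$-systems must store $n^{\Omega(1)}$ elements. This holds even when the rank is bounded by a constant. The constants depend only on $p$ and $\alpha$.*

## 2 Preliminaries

**Set functions.** We write $S+u$ for $S\cup\{u\}$, and $f(T\mid S)$ for $f(S\cup T)-f(S)$. Throughout, $f$ is non-negative and submodular, that is, $f(u\mid S)\ge f(u\mid T)$ whenever $S\subseteq T$ and $u\notin T$. Such a function is subadditive. It is linear if $f(S)=\sum_{u\in S}w_u$ for weights $w_u\ge0$.

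**Lemma 2.1 (Lemma 2.2 of [BFNS14]).** *Let $g$ be a non-negative submodular function, and let $R$ be a random set containing each element with probability at most $\rho$, not necessarily independently. Then $\mathbb E[g(R)]\ge(1-\rho)g(\varnothing)$.*

**Independence systems.** Algorithms are given $p$, $r$, a value oracle and an independence oracle. We assume that all singletons are independent, since other elements can be dropped on arrival. An independent set $Q$ *blocks* $u$ if $u\in Q$ or $Q+u\notin\mathcal I$.

**Observation 2.2.** *In a $p$-system, an independent set $Q$ blocks at most $p|Q|$ elements of any independent set.*

*Proof.* If $Z$ is independent and $Q$ blocks all its elements, then $Q$ is a maximal independent subset of $Q\cup Z$. Hence $|Z|\le p|Q|$. ∎

**The arrival model.** Let $O$ be an optimal independent set of good elements, and let $k=|O|$. An algorithm has ratio $\alpha$ if its output $S$ satisfies $\mathbb E[f(S)]\ge f(O)/\alpha$.

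By conditioning, we may assume that every element outside $O$ has a fixed position. The other $k$ positions are called *slots*, and they hold a uniformly random permutation of $O$. *Time $t$* is the moment just before the $t$-th slot is read, and time $k+1$ is the end of the stream.

Fix an arbitrary order of $O$, unrelated to the stream. Let $O_{<o}$ be the set of elements preceding $o$ in it, and let $a_o=f(o\mid O_{<o})$. Submodularity and the optimality of $O$ give
$$0\le a_o\le f(o\mid\varnothing)\qquad\text{and}\qquad\sum_{o\in O}a_o\le f(O).$$

## 3 Threshold Greedy with Lazy Resets

In this section we present the algorithm behind Theorems 1.1 and 1.2, and prove those of its properties that hold for every arrival order.

The algorithm has parameters $\delta\in(0,1/2]$ and $\rho\in(0,1]$. Let
$$\lambda_j=(1-\delta)^j,\qquad L=1+\lceil\delta^{-1}\ln(r/\delta)\rceil,\qquad\eta=\delta/L,\qquad h=\lceil\sqrt L\rceil .$$
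Every integer $j$ is a *level*. It has a starting set $P_j$, a solution $Q_j$ and a list $H_j$, all initially empty. The *profit* of a set $S$ at level $j$ is
$$\varphi_j(S)=f(S\mid\varnothing)-\lambda_j|S| .$$
Level $j$ *wants* an element $u$ if $Q_j$ does not block $u$ and $f(u\mid Q_j)\ge\lambda_{j-1}$. Note that this threshold is one step above the level's own.

The algorithm offers each element $u$ to a random set $J(u)$ of levels, whose distribution depends only on $u$ and is specified later. It runs in one of two modes, *plain* or *nested*. For the nested mode, call $j$ a *head* if $h$ divides $j$. The *parent* of $j$ is $j-h$ if $j$ is a head, and $j-1$ otherwise.

---

**Algorithm 1: Threshold Greedy with Lazy Resets**

Let $M\gets0$. For every arriving element $u$:

1. Let $M\gets\max\{M,f(u\mid\varnothing)\}$. Call level $j$ *live* if $\delta M/r\le\lambda_j\le M$, and erase the levels with $\lambda_j<\delta M/r$.
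2. Independently of everything else, draw $J(u)$ and declare $u$ *active* with probability $\rho$.
3. If $u$ is active and some live level in $J(u)$ wants it, let $j$ be the smallest such level. *Store $u$ at level $j$* by appending it to $H_i$ for all live $i\ge j$.
4. For every live level $j$, in increasing order:
   - *Reset* the level, by setting $P_j\gets Q_{j-1}$, if $\varphi_j(Q_{j-1})>(1+\eta)\varphi_j(P_j)$. In the nested mode, reset it also if its parent was reset while processing $u$.
   - Let $Q_j\gets P_j$. Scan $H_j$ in arrival order, and add each element $v$ to $Q_j$ if $Q_j+v\in\mathcal I$ and $f(v\mid Q_j)\ge\lambda_j$.

Return the best set among $\varnothing$, the singletons, and all the sets $Q_j$ ever computed.

---

At most $L$ levels are live at any time, so the running time is polynomial in $n$ and $1/\delta$.

**Observation 3.1.** *After each element is processed, every live level $j$ satisfies the following.*

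1. *$P_j$ and $Q_j$ are independent, and $\varphi_j(P_j)\ge\delta\lambda_j|P_j|$.*
2. *$\varphi_j(Q_{j-1})\le(1+\eta)\varphi_j(P_j)$.*
3. *Level $j$ wants no element of $H_j$.*
4. *Since the last reset of level $j$, the set $Q_j$ has only grown.*

*Proof.* By induction, $Q_j$ is built from $\varnothing$ by feasible insertions of marginal value at least $\lambda_j$. The set $P_j$ is empty or a former value of $Q_{j-1}$, and $\lambda_{j-1}-\lambda_j\ge\delta\lambda_j$. This gives Part 1. Part 2 is enforced by the reset rule. Part 3 holds because an element rejected by the scan remains unacceptable as $Q_j$ grows. Part 4 holds because $H_j$ changes only by appending. ∎

### 3.1 Space Complexity

**Lemma 3.2.** *Let $K=2+2\ln(r/\delta)/\ln(1+\eta)=O(\delta^{-2}\log^2(r/\delta))$. Algorithm 1 stores $O(rLK)$ elements in the plain mode, and $O(rLK^{2h})$ elements in the nested mode.*

*Proof.* Apart from the best solution so far, the algorithm keeps only elements stored at live levels. The resets of a level divide the run into *periods*. When $u$ is stored at level $j$, no smaller level changes. Thus level $j$ is not reset, and $u$ joins $Q_j$. By Observation 3.1(4), at most $r$ elements are stored at level $j$ in each period.

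It remains to count periods. While $j$ is live, $\varphi_j(P_j)\le rM\le r^2\lambda_j/\delta$. A reset caused by the profit condition makes $P_j$ non-empty, so afterwards $\varphi_j(P_j)\ge\delta\lambda_j$. Every further such reset multiplies this profit by more than $1+\eta$. Hence a level has at most $K$ periods in the plain mode.

In the nested mode, the same argument shows that a level has at most $K$ periods within each period of its parent. Starting from a live level and moving to parents, we reach a head in fewer than $h$ steps. After at most $h$ more steps we reach a level with $\lambda_j>M$, which was never reset. Thus a live level has at most $K^{2h}$ periods. ∎

### 3.2 The Value of the Solutions

From now on, $M$ denotes its final value, and $\mathcal L$ is the set of levels that are live at the end. Neither depends on the order or on the random choices. If $M=0$, $M>f(O)$ or $k=0$, then the empty set or a singleton has value at least $f(O)$. We therefore assume that $0<M\le f(O)$ and $k\ge1$.

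A level is never affected by larger levels, and it wants no arriving element before it becomes live. So the levels of $\mathcal L$ evolve exactly as if they were the live levels throughout the run. We analyze the algorithm in this form, and all sums over levels range over $\mathcal L$. In this form, inactive elements have no effect on the levels.

Fix a moment between two arrivals, and let
$$V=\max_jf(Q_j)\qquad\text{and}\qquad U=\bigcup_jQ_j .$$
The output has value at least $V$. The *surplus* of $v\in Q_j\setminus P_j$ at level $j$ is its marginal value when the latest scan added it, minus $\lambda_j$. Surpluses are non-negative, and their sum at level $j$ is $\sigma_j=\varphi_j(Q_j)-\varphi_j(P_j)$.

**Lemma 3.3.** $\sum_j(\delta\lambda_j|Q_j|+\sigma_j)\le e^\delta V$.

*Proof.* Since $\lambda_j-\lambda_{j+1}=\delta\lambda_j$, Observation 3.1(2) gives
$$\varphi_{j+1}(Q_j)=\varphi_j(P_j)+\sigma_j+\delta\lambda_j|Q_j|\ \ge\ \frac{\varphi_j(Q_{j-1})}{1+\eta}+\sigma_j+\delta\lambda_j|Q_j| .$$
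For the first level, $Q_{j-1}=\varnothing$. For the last level, the left hand side is at most $V$. Combining these inequalities proves the lemma, because $(1+\eta)^L\le e^\delta$. ∎

For a submodular objective, different sets $Q_j$ might destroy the marginal values of different parts of $O$. The nested mode limits this effect.

**Lemma 3.4.** *In the nested mode, $f(U)\le(1+e^\delta/\delta)V$.*

*Proof.* If $j$ is not a head, then $P_j$ is a value that $Q_{j-1}$ took during the current period of level $j-1$. Hence $P_{j-1}\subseteq P_j\subseteq Q_{j-1}$. If $j$ is a head, then $P_j$ is a value that $Q_{j-1}$ took during the current period of level $j-h$. At that moment $Q_{j-1}\supseteq P_{j-1}\supseteq\dots\supseteq P_{j-h}$, and so $P_j\supseteq P_{j-h}$.

Let $P^*$ be the starting set of the last head in $\mathcal L$, or $\varnothing$ if there is none. It contains the starting sets of all the heads, and $f(P^*)\le V$.

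Build $U$ from $P^*$ by adding the sets $Q_j\setminus P_j$ in increasing order of $j$, each in its scan order. When we get to level $j$, the current set already contains $P_j$. By submodularity, each new element contributes at most its marginal value in the scan. The same is true for an element that is already present, since it contributes zero. Therefore,
$$f(U)\le V+\sum_j(\lambda_j|Q_j|+\sigma_j)\le V+e^\delta V/\delta ,$$
where the last step uses Lemma 3.3. ∎

We now compare $V$ with $f(O)$. For $o\in O$, define the *deficit*
$$d_o=\sum_{\substack{j:\ \lambda_{j-1}\le a_o\\ j\text{ wants }o}}\delta\lambda_j .$$
Let $s_o$ be the total surplus of $o$ over all levels, and let $y_o=d_o-p\,s_o$ be its *net deficit*. These quantities are defined whether or not $o$ has arrived.

**Proposition 3.5.** *At every moment between arrivals,*
$$(1-\delta)^2f(O\mid U)-\delta f(O)\le pe^\delta V+\sum_{o\in O}y_o .$$
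*If $f$ is linear, this also holds with $f(O)$ in place of $f(O\mid U)$.*

*Proof.* Let $a'_o=f(o\mid U\cup O_{<o})$, so that $a'_o\le a_o$ and $\sum_oa'_o=f(O\mid U)$. For the linear statement, let $a'_o=a_o$ instead. In both cases, if $\lambda_{j-1}\le a'_o$, then either $Q_j$ blocks $o$ or level $j$ wants $o$. By Observation 2.2,
$$\sum_{o\in O}\ \sum_{j:\lambda_{j-1}\le a'_o}\delta\lambda_j\ \le\ p\sum_j\delta\lambda_j|Q_j|+\sum_{o\in O}d_o .\tag{1}$$

We claim that the inner sum on the left is at least $(1-\delta)^2a'_o-\delta M/r$. This is trivial if $a'_o\le0$. Otherwise, the sum over all integers $j$ with $\lambda_{j-1}\le a'_o$ telescopes to at least $(1-\delta)^2a'_o$. Since $a'_o\le M$, the terms outside $\mathcal L$ have $\lambda_j<\delta M/r$, and they add up to at most $\delta M/r$. This proves the claim. Over all $o\in O$, the terms $\delta M/r$ add up to at most $\delta f(O)$.

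By Lemma 3.3 and the inequality $\sum_os_o\le\sum_j\sigma_j$, the right hand side of (1) is at most $pe^\delta V+\sum_oy_o$. ∎

## 4 Bounding the Net Deficit

In this section we use the random order of $O$ to show that the net deficit is small at an average time. We write $d_o(t)$, $s_o(t)$ and $y_o(t)$ for the values at time $t$.

### 4.1 Offering Every Element to Every Level

**Proposition 4.1.** *If $\rho=1$ and $J(u)$ always contains all the levels, then*
$$\frac1{k+1}\sum_{t=1}^{k+1}\sum_{o\in O}\mathbb E[y_o(t)]\le\frac{f(O)}2 .$$

*Proof.* Fix a level $j$, and let $O^j=\{o\in O:\lambda_{j-1}\le a_o\}$. Let $x_t$ be the probability that the element in slot $t$ belongs to $O^j$ and is wanted by $j$ on arrival, and let $x_{k+1}=0$.

Given the past, the element in slot $t$ is uniform among the $k-t+1$ elements of $O$ that have not arrived. So at time $t$, level $j$ wants in expectation $(k-t+1)x_t$ elements of $O^j$ that have not arrived. An element that $j$ wants on arrival enters $H_j$, and $j$ never wants it again. Therefore the expected number of elements of $O^j$ wanted by $j$ at time $t$ is at most
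$$(k-t+1)x_t+\sum_{t'<t}\Big(\frac{|O^j|}k-x_{t'}\Big).$$
When we average over $t=1,\dots,k+1$, the terms $x_t$ cancel and we are left with $|O^j|/2$. The proposition follows since $y_o\le d_o$ and $\sum_j\delta\lambda_j|O^j|\le\sum_oa_o\le f(O)$. ∎

### 4.2 Random Offers

Fix $o\in O$. The *reference run* is the run in which the position of $o$ is left empty, and everything else is unchanged, including the random choices and the set $\mathcal L$. Storing $o$ may change the larger levels completely. The next lemma describes what does not change.

**Lemma 4.2.** *For every level $j$, the following hold.*

1. *As long as $o$ has not been stored at any level $i\le j$, all the levels $i\le j$ have the same state as in the reference run.*
2. *Suppose that $o$ is stored at level $j$. If at a later moment level $j$ of the reference run wants $o$, with marginal value $\mu$, then at that moment $s_o\ge\mu-\lambda_j$ in the actual run.*

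*Proof.* Whether an active element $u$ is stored at level $i$ depends only on $J(u)$ and on the solutions of levels up to $i$. The resets of level $i$, and hence the set $P_i$, are determined by the history of the smaller levels. Part 1 follows by induction over the stream.

For Part 2, the levels smaller than $j$ agree in the two runs at all times, by Part 1. Thus $P_j$ also agrees at all times. The part of $H_j$ that precedes $o$ was stored before $o$ arrived, so it is a prefix of the reference list. Hence, when the actual scan reaches $o$, its current set is a subset of the reference set $Q_j$. By down-closedness and submodularity, the scan adds $o$ with marginal value at least $\mu$. ∎

Let $\pi_j=\Pr[j\in J(o)]$ and $\bar y_o=\frac1k\sum_{t=1}^k\mathbb E[y_o(t)]$.

**Proposition 4.3.** *Let $\rho<1$, and let $\mathcal L_o\subseteq\mathcal L$ be a set of levels with $\pi_j>0$. Suppose that numbers $c_j\ge0$ and $g_j>0$, for $j\in\mathcal L_o$, satisfy the following conditions.*

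*(i) Whenever a level $j\in\mathcal L_o$ wants $o$, we have $f(o\mid Q_j)-\lambda_j\ge g_j$.*

*(ii) For every $\Gamma\subseteq\mathcal L$,*
$$\sum_{j\in\Gamma:\ \lambda_{j-1}\le a_o}\delta\lambda_j\le\sum_{j\in\mathcal L_o}c_j\Pr[j=\min(J(o)\cap\Gamma)] .$$

*Then*
$$\bar y_o\le\frac1{(1-\rho)k}\sum_{j\in\mathcal L_o}c_j\pi_j+\Big(1+\frac\rho{(1-\rho)k}\Big)\frac1{2p\rho}\sum_{j\in\mathcal L_o}\frac{c_j^2\pi_j}{g_j}.$$

*Proof.* The slots of inactive elements give us places between which $o$ can move without disturbing any active element. Call these slots *idle*, and let $Y=\sum_{t\text{ idle}}y_o(t)$. Slot $t$ is idle with probability $1-\rho$, independently of the state at time $t$. Hence
$$\mathbb E[Y]=(1-\rho)k\,\bar y_o .\tag{2}$$

Condition on the random choices made for all elements other than $o$, and on the slots of the active elements of $O\setminus\{o\}$. This determines the reference run. Let $D$ be the set of remaining slots. The slot of $o$ is uniform in $D$, all other slots of $D$ are idle, and no slot outside $D$ is idle.

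For $t\in D$, let $\Gamma_t$ be the set of levels that want $o$ at time $t$ in the reference run. Define
$$\alpha_j(t)=\Pr[j=\min(J(o)\cap\Gamma_t)]\qquad\text{and}\qquad X_j=\sum_{t\in D}\alpha_j(t).$$
Note that $\alpha_j(t)\le\pi_j\cdot\mathbf 1[j\in\Gamma_t]$.

*The deficit.* If level $j$ wants $o$ in the actual run, then $o\notin H_j$ by Observation 3.1(3). By Lemma 4.2(1), level $j$ then wants $o$ in the reference run as well. Condition (ii) now gives
$$\sum_{t\text{ idle}}d_o(t)\le\sum_{j\in\mathcal L_o}c_jX_j .$$

*The surplus.* For $t'\in D$, the element $o$ occupies slot $t'$ and is stored at level $j$ with probability $\rho\,\alpha_j(t')/|D|$. These events are disjoint for different pairs $(t',j)$. When such an event occurs, every later slot $t\in D$ is idle. If also $j\in\mathcal L_o$, then Lemma 4.2(2) and Condition (i) give $s_o(t)\ge g_j\mathbf 1[j\in\Gamma_t]\ge g_j\alpha_j(t)/\pi_j$. Thus the conditional expectation of $\sum_{t\text{ idle}}s_o(t)$ is at least
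$$\frac\rho{|D|}\sum_{j\in\mathcal L_o}\frac{g_j}{\pi_j}\sum_{\substack{t',t\in D\\t'<t}}\alpha_j(t')\alpha_j(t).$$
The innermost sum is non-negative, and it equals $\frac12\big(X_j^2-\sum_t\alpha_j(t)^2\big)\ge\frac12X_j(X_j-\pi_j)$. So it is at least $z_j^2/2$, where $z_j=\max\{0,X_j-\pi_j\}$.

Combining the two bounds, the conditional expectation of $Y$ is at most
$$\sum_{j\in\mathcal L_o}\Big(c_j\pi_j+c_jz_j-\frac{p\rho g_j}{2|D|\pi_j}z_j^2\Big)\le\sum_{j\in\mathcal L_o}\Big(c_j\pi_j+\frac{|D|}{2p\rho}\cdot\frac{c_j^2\pi_j}{g_j}\Big),$$
where we maximized over each $z_j$. Finally, $\mathbb E[|D|]=1+(1-\rho)(k-1)=(1-\rho)k+\rho$. Taking expectations and using (2) completes the proof. ∎

## 5 Choosing the Parameters

In this section we derive Theorems 1.1 and 1.2. We denote the output of Algorithm 1 by $S$. By subadditivity, some singleton has value at least $f(O)/k$, so the ratio never exceeds $k$.

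### 5.1 Linear Objectives

*Proof of Theorem 1.1.* We use the plain mode, which stores $O(r\delta^{-3}\log^3(r/\delta))$ elements by Lemma 3.2. By Proposition 3.5, for every time $t$,
$$(1-3\delta)f(O)\le pe^\delta\,\mathbb E[f(S)]+\sum_{o\in O}\mathbb E[y_o(t)] .\tag{3}$$

**The deterministic algorithm.** Let $\rho=1$, and let $J(u)$ contain all the levels. Averaging (3) over $t$ and applying Proposition 4.1 gives a ratio of at most $2pe^\delta/(1-6\delta)\le2p/(1-7\delta)$ for $\delta<1/7$. This is at most $2p+\varepsilon$ for a suitable $\delta=\Theta(\varepsilon/p)$. For $p\le10$ and $\delta=1/(100p)$, it is also less than $p+11$.

**The randomized algorithm.** For an element $u$ of positive weight, draw $\xi$ uniformly from $[0,1)$. Let $J(u)$ consist of the single level $j$ that satisfies
$$\lambda_j<w_u(1-\xi^2)\le\lambda_{j-1} .$$
Elements of weight zero are offered to no level, and their net deficit is zero.

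Fix $o\in O$ with weight $w=a_o>0$. We apply Proposition 4.3 with
$$\mathcal L_o=\{j\in\mathcal L:\lambda_{j-1}\le w\},\qquad g_j=w-\lambda_j,\qquad c_j=\delta\lambda_j/\pi_j .$$
Condition (i) is immediate, and Condition (ii) holds with equality because $J(o)$ is a singleton. Also, $\sum_{j\in\mathcal L_o}c_j\pi_j\le w$. For $j\in\mathcal L_o$,
$$\pi_j=\sqrt{1-\lambda_j/w}-\sqrt{1-\lambda_{j-1}/w}\ \ge\ \frac{\lambda_{j-1}-\lambda_j}{2\sqrt{w(w-\lambda_j)}} .$$
Since $\delta\lambda_j\le\lambda_{j-1}-\lambda_j$, this implies
$$\sum_{j\in\mathcal L_o}\frac{c_j^2\pi_j}{g_j}\le2\sqrt w\sum_{j\in\mathcal L_o}\frac{\lambda_{j-1}-\lambda_j}{\sqrt{w-\lambda_j}}\le2\sqrt w\int_0^w\frac{dx}{\sqrt{w-x}}=4w .$$
Averaging (3) over $t=1,\dots,k$ now yields
$$(1-3\delta-\beta)f(O)\le pe^\delta\,\mathbb E[f(S)],\qquad\text{where}\quad\beta=\frac1{(1-\rho)k}+\frac2{p\rho}\Big(1+\frac\rho{(1-\rho)k}\Big).\tag{4}$$

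Let $p\ge11$, $\rho=1/2$ and $\delta=1/(100p)$. We may assume that $k\ge p+12$, since otherwise a singleton suffices. Then
$$\beta=\frac2k+\frac4p\Big(1+\frac1k\Big)\le\frac{6+52/p}{p+12}\le\frac{10.8}{p+11}\le\frac12 .$$
Hence $1-3\delta-\beta\ge(1-6\delta)(1-\beta)$, and the ratio is at most
$$\frac p{1-7\delta}\cdot\frac{p+11}{p+0.2}\le p+11 .\qquad∎$$

The additive constant improves for large optimal solutions. Let $\varepsilon$ be small, $p\ge3$ and $k\ge p/\varepsilon^2$. Then (4) with $\rho=1-\varepsilon$ and $\delta=\varepsilon/p$ gives a ratio of $p+2+O(\varepsilon+1/p)$.

### 5.2 Submodular Objectives

For a submodular objective the algorithm does not know $a_o$, so we use offers that treat all scales alike.

**Lemma 5.1.** *Suppose that $\rho\le1/2$, and that $J(u)$ contains each level independently with probability $\delta$. Then*
$$\sum_{o\in O}\bar y_o\le\Big(\frac8{\sqrt k}+\frac8{p\rho\delta}\Big)f(O).$$

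*Proof.* Fix $o\in O$. We apply Proposition 4.3 with $\mathcal L_o=\mathcal L$, $\pi_j=\delta$, $g_j=\delta\lambda_j$ and $c_j=2\min\{\lambda_j,a_o\}$. Condition (i) holds because a wanted element has marginal value at least $\lambda_{j-1}$.

For Condition (ii), let $j_0<j_1<\cdots$ be the levels $j\in\Gamma$ with $\lambda_{j-1}\le a_o$. Since $c_j$ is non-increasing in $j$, removing the other levels from $\Gamma$ can only decrease the right hand side. It thus suffices to show that
$$\sum_i\delta\lambda_{j_i}\le2\sum_i\delta(1-\delta)^i\lambda_{j_i}.\tag{5}$$
Let $x_i=\lambda_{j_i}/(1-\delta)^i$, and let $x_i=0$ after the end of the list. This sequence is non-increasing. Let $I$ be a random index with $\Pr[I=i]=\delta(1-\delta)^i$ for $i\ge0$. Two non-increasing functions of $I$ are non-negatively correlated, so
$$\mathbb E[x_I(1-\delta)^I]\ge\mathbb E[x_I]\cdot\mathbb E[(1-\delta)^I]=\frac{\mathbb E[x_I]}{2-\delta}.$$
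This implies (5).

Next, summing geometric series gives
$$\sum_jc_j\pi_j\le2\delta\sum_j\sqrt{a_o\lambda_j}\le4\sqrt{a_oM}$$
and
$$\sum_j\frac{c_j^2\pi_j}{g_j}=4\sum_{j:\lambda_j\le a_o}\lambda_j+4\sum_{j:\lambda_j>a_o}\frac{a_o^2}{\lambda_j}\le\frac{8a_o}\delta .$$
Therefore $\bar y_o\le8\sqrt{a_oM}/k+8a_o/(p\rho\delta)$. The lemma follows by summing over $o$, since $\sum_o\sqrt{a_oM}\le\sqrt k\,f(O)$ by the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 1.2.* A $p$-system is also a $p'$-system for every $p'\ge p$, so we may assume that $p$ exceeds a large constant. We may also assume that $k\ge p$, since otherwise a singleton suffices. Run the nested mode with the offers of Lemma 5.1.

At every time, $U$ consists of active elements. Lemma 2.1, applied to $g(T)=f(T\cup O)$, gives $\mathbb E[f(O\cup U)]\ge(1-\rho')f(O)$ with $\rho'=\rho$. For a monotone $f$, this holds with $\rho'=0$. Average Proposition 3.5 over the times $1,\dots,k$, and apply Lemmas 3.4 and 5.1. We get
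$$\Big(1-3\delta-\rho'-\frac8{\sqrt p}-\frac8{p\rho\delta}\Big)f(O)\le\Big(pe^\delta+1+\frac{e^\delta}\delta\Big)\mathbb E[f(S)] .\tag{6}$$

For a monotone $f$, the choice $\rho=1/2$ and $\delta=p^{-1/2}$ gives a ratio of $p+O(\sqrt p)$. In general, the choice $\rho=\delta=p^{-1/3}$ gives $p+O(p^{2/3})$. For fixed $p$ we have $h=O(\sqrt{\log r})$ and $K=O(\log^2r)$, so the space bound follows from Lemma 3.2. ∎

In the plain mode, subadditivity gives $f(U)\le LV$. So (6) holds with $L$ in place of $1+e^\delta/\delta$. Taking $\delta$ and $\rho$ to be small constants yields the semi-streaming $O(p+\log r)$-approximation mentioned in Section 1.1.

## 6 Hardness when the Adversary Places Only the Optimal Solution

In this section we prove Theorem 1.3. An algorithm is *non-encoding* if its independence queries and its output contain only elements that it currently holds, and it cannot recover an element that it has dropped. We do not restrict its running time or its other memory.

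Our system is a variant of the layered system in Section 6 of [BFLS26]. The argument needs light layers to be seen before heavy ones, because a heavy element can be used to tell apart the two kinds of elements in a lighter layer. The new observation is that a random order arranges this by itself, provided that the light layers are much larger.

### 6.1 The Construction

Let $q=p-1$. Fix an integer $\ell$ with $\ell q^2/\alpha>q+\ell$, which is possible since $\alpha<q^2$. Let $m$ be a large integer, and let $b_j=(q^2+1)^j$.

The ground set consists of disjoint layers $N_1,\dots,N_\ell$. Every element of $N_j$ has weight $1/b_j$. The layer $N_j$ is split into a set $O_j$ of size $q^2b_j$ and a set $B_j$ of size $m^{2j+1}$. Write $S_j=S\cap N_j$. A set $S$ is independent if it satisfies the following condition for every $j$.

> **Condition $j$.** If $S$ meets $B_j$, then $|S_j|\le qb_j$. If $S$ meets $N_1\cup\dots\cup N_{j-1}$, then $|S\cap B_j|\le b_j$.

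This family is down-closed. Every independent set has at most $q^2b_j$ elements in layer $j$. Hence the rank does not depend on $m$, and $\bigcup_jO_j$ is an optimal solution of weight $\ell q^2$.

An independent subset of $\bigcup_jB_j$ gets weight at most $q$ from the first layer it meets, and at most $1$ from every other layer. Its weight is thus at most $q+\ell-1$.

**Lemma 6.1.** *The above family is a $p$-system.*

*Proof.* Let $S$ be a maximal independent subset of some set, and let $T$ be an independent subset of the same set. We must show that $|T|\le p|S|$, and we may assume that $T\not\subseteq S$. Let $j$ be the largest index such that $S+u$ violates Condition $j$ for some $u\in T\setminus S$. A violation requires more than $b_j$ elements of $N_j$, so $|S_j|\ge b_j$.

An element of $N_i$ affects only conditions with index at least $i$. Thus $T_i\subseteq S_i$ for all $i>j$. For the earlier layers,
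$$\sum_{i<j}|T_i|\le q^2\sum_{i<j}b_i\le b_j\le|S_j| .$$

It remains to show that $|T_j|\le q|S_j|$. This is clear if $T_j\subseteq S_j$. It is also clear if $T$ meets $B_j$, since then $|T_j|\le qb_j$. Otherwise, there is an element $u\in(T\cap O_j)\setminus S$, and $S+u$ violates Condition $j$ by the choice of $j$. Adding $u$ cannot violate the second part of this condition. Hence $|S_j|\ge qb_j\ge|T_j|/q$. ∎

### 6.2 Proof of Theorem 1.3

Choose each $O_j$ as a uniformly random subset of $N_j$ of the required size. Give the elements independent arrival times. These are uniform in $[0,1]$ for the elements of $B_j$, and uniform in $[0,\tau_j]$ for the elements of $O_j$, where $\tau_j=m^{-2j}$.

Condition on the optimal elements, on their times, and on the unordered set of all the other times. Then the optimal elements have fixed positions, and the other elements are in uniformly random order. So our distribution is a mixture of inputs allowed by the theorem, and an $\alpha$-approximation algorithm gets expected weight more than $q+\ell$ on it. By fixing its random choices, we may assume that the algorithm is deterministic. Suppose that it never holds more than $\mu\ge1$ elements, including the arriving one.

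**Lemma 6.2.** *For every $j$, the output meets $O_j$ with probability $O(\mu/m)$.*

*Proof.* The expected number of elements of $N_1\cup\dots\cup N_{j-1}$ that arrive by time $\tau_j$ is $O(1/m)$. The number of elements of $B_j$ that arrive by then is binomial with mean $m$. So with probability $1-O(1/m)$, no element of an earlier layer arrives by time $\tau_j$, and the set $E$ of elements of $N_j$ that arrive by then has size at least $m/2$.

Condition on arrival times with these two properties, and on the sets $O_i$ for $i\ne j$. Then $O_j$ is a uniformly random subset of $E$ of its given constant size.

Run the algorithm until time $\tau_j$ with a modified oracle that treats all of $N_j$ as $B_j$. This run does not depend on $O_j$. At most $\mu|E|$ pairs of elements of $E$ are ever held together in it, and at most $\mu$ elements are held at its end. By a union bound, the probability that it ever holds two elements of $O_j$ together, or holds one at time $\tau_j$, is at most
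$$\mu|E|\Big(\frac{|O_j|}{|E|}\Big)^2+\mu\frac{|O_j|}{|E|}=O(\mu/m).$$

Suppose that neither event occurs. Then every queried set $S$ avoids the earlier layers and contains at most one element of $O_j$. For such a set, Condition $j$ is equivalent to $|S_j|\le qb_j$ under both oracles. The other conditions do not depend on how $N_j$ is split. So the true run coincides with the modified one, and by time $\tau_j$ it has dropped all of $O_j$. ∎

By Lemma 6.2 and a union bound over the layers, the expected weight of the output is at most $q+\ell-1+O(\mu/m)$. Since it exceeds $q+\ell$, we get $\mu=\Omega(m)=\Omega(n^{1/(2\ell+1)})$. This proves Theorem 1.3. ∎
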